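\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lperp}{\lambda_{\perp}}
\newcommand{\kth}{{(k)}}

\title{An Elementary Proof of Exact Recovery in\\ Federated Myopic Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the exact recovery theorem of Ke and Honorio for
federated myopic community detection. The proof uses no matrix concentration theorem, no
eigenvalue perturbation bound and no duality theory. Changing one edge weight changes a graph
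Laplacian by a matrix of rank one. We show by one-variable calculus that this allows each random
weight to be replaced by a deterministic one, slightly below its mean. The noise then becomes
additional negative weight, and a single scalar inequality handles it together with the negative
edges. The result is nonasymptotic and covers the whole parameter range of the original analysis.
\end{abstract}

\section{Introduction}

Large networks are often observed in pieces. In the \emph{federated myopic} model of
\citet{ke2022}, each client sees some pairs of nodes and sends one noisy bit per pair to a server.
The server adds up the reports and solves a semidefinite program (SDP) to find two hidden
communities. The main theorem of Ke and Honorio says that the SDP is exactly right with high
probability, provided that a signed Cheeger-type constant is large compared with the variance of
the reports.

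Their proof derives a certificate matrix from the Karush--Kuhn--Tucker (KKT) conditions and splits
it into a mean, a diagonal fluctuation and an off-diagonal fluctuation. The mean is controlled by
two randomized thresholding arguments, one for each sign of the weights. Each fluctuation is
controlled by the matrix Bernstein inequality \citep{tropp2012}, which in turn rests on the
concavity theorem of \citet{lieb1973} and on operator monotonicity of the logarithm. We ask two
questions:
\begin{itemize}
\item Can the theorem be proved from the spectral theorem and scalar inequalities alone?
\item Do the noise and the negative edges need separate arguments?
\end{itemize}

\textbf{Related Works.}
The closest work is \citet{ke2022}; we refer throughout to its June 2021 arXiv version. We know of
no later proof of their theorem. For identically distributed noise, the same combination of a
certificate and matrix concentration appears in \citet{abbe2014} and \citet{bello2019}. A related
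signed Cheeger-type inequality is due to \citet{bello2021}.

Several ideas below are borrowed. Our optimality identity is the certificate of \citet{abbe2014}
written in primal form. For positive weights we use the classical level-set proof of Cheeger's
inequality \citep[Chapter 2]{chung1997}. Its signed square is equivalent to Trevisan's random
threshold \citep[see][]{spielman2018}, which Ke and Honorio also use. The trace exponential was
introduced as a tool for tail bounds by \citet{ahlswede2002}, and \citet{allenzhu2016} apply it to
Laplacians. Our Lemma~\ref{lem:replace} is the rank-one case of an inequality that
\citet[Section 3]{tropp2012} deduces from Lieb's theorem, and we iterate it as he does. Its
statement is therefore not new. The point is that this case suffices and has a direct proof of a
few lines; we know no reference for that proof, although it may be folklore. Other routes to
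matrix concentration use the Golden--Thompson inequality \citep{oliveira2010} or exchangeable
pairs \citep{mackey2014}. \citet{tropp2026} also compares derivatives of the trace exponential
along a line, for general summands, by means of Stahl's theorem.

\textbf{Summary of Our Contribution.}
\begin{itemize}
\item We prove the exact recovery theorem, including the Cheeger-type inequality behind it, from
first principles. The matrix Bernstein inequality and its supporting theorems give way to the
differential inequality $f''\le f'$ for a function of one real variable.
\item We compare the observed graph with a single deterministic graph. This removes the three-way
splitting of the certificate. Noise and negative edges are then both handled by
$(x_i-x_j)^2\le 2x_i^2+2x_j^2$, which also removes the second thresholding argument.
\end{itemize}

\section{Problem Formulation}

In this section, we fix notation and recall the model and the algorithm of \citet{ke2022}.

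The node set is $V=\{1,\dots,n\}$ with $n\ge2$. We write $\one$ for the all-one vector and $\circ$
for the entrywise product. A \emph{weight matrix} is a real symmetric $n\times n$ matrix $M$ with
zero diagonal. Its Laplacian $L_M=\diag(M\one)-M$ satisfies
\[
L_M\one=0\,,\qquad x^\top L_Mx=\sum_{i<j}M_{ij}(x_i-x_j)^2\,.
\]
The smallest eigenvalue of $L_M$ on $\one^\perp$ is denoted by $\lperp(M)$.

\subsection{Federated Myopic Model}

The hidden labels are $y^*\in\{\pm1\}^n$, and the goal is to recover $Y^*=y^*y^{*\top}$. Client
$k\in\{1,\dots,K\}$ has a field of view $\Omega^\kth$, which is a set of unordered pairs of
distinct nodes. It observes an edge on such a pair with probability $p^\kth$ if the two labels
agree and $q^\kth$ if they differ. It then reverses the observation with probability $r^\kth$. Here
$0<q^\kth<p^\kth<1$ and $0<r^\kth<1/2$, and all choices are independent.

The resulting report $W^\kth_{ij}$ is $+1$ (an edge) with probability
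\[
s^\kth_{ij}=\begin{cases}
p^\kth+r^\kth-2p^\kth r^\kth&\text{if }y_i^*=y_j^*\,,\\
q^\kth+r^\kth-2q^\kth r^\kth&\text{if }y_i^*\ne y_j^*\,,
\end{cases}
\]
and $-1$ otherwise. Outside $\Omega^\kth$ we put $W^\kth_{ij}=s^\kth_{ij}=0$.

\subsection{Central Server Algorithm}

The server forms $W=\sum_kW^\kth$ and solves
\begin{equation}
\text{maximize }\ \langle W,Y\rangle\qquad\text{subject to }\ Y\succeq0\,,\quad Y_{ii}=1\ \ (i\in V)\,.
\label{eq:sdp}
\end{equation}
\emph{Exact recovery} means that $Y^*$ is the unique maximizer. We do not need the two communities
to have equal sizes.

\section{Signed Weighted Cheeger-type Inequality}

In this section, we recall the expansion constant of Ke and Honorio, and state their inequality in
a form that allows extra weight to be subtracted.

\begin{definition}[Signed Weighted Edge Expansion]
For a weight matrix $M$, let $M^+_{ij}=\max(M_{ij},0)$ and $M^-_{ij}=\min(M_{ij},0)$. For $i\in V$
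and $S\subset V$, put
\[
d_i=\sum_jM^+_{ij}\,,\qquad d(S)=\sum_{i\in S}d_i\,,\qquad
w^\pm(\partial S)=\sum_{i\in S,\,j\notin S}M^\pm_{ij}\,.
\]
Let $h$ be the minimum of $w^+(\partial S)/d(S)$ over nonempty $S$ with $d(S)\le d(V)/2$, and set
$h=0$ if some $d_i$ vanishes. The signed weighted edge expansion is
\[
\phi(M)=\frac{h^2}{2}\min_id_i+2\min_{S\subset V}w^-(\partial S)\,.
\]
\end{definition}

\begin{theorem}[Cheeger-type Inequality]
\label{thm:cheeger}
If $M$ and $N$ are weight matrices and $N$ has nonnegative entries, then
\[
\lperp(M-N)\ \ge\ \phi(M)-2\max_i\sum_jN_{ij}\,.
\]
\end{theorem}

The case $N=0$ is Theorem 1 of \citet{ke2022}.

\section{Federated Myopic Exact Recovery}

In this section, we state the main theorem and compare it with the original formulation.

\begin{definition}[Signed Consensus Graph]
Let $A=W\circ Y^*$. The signed consensus graph has weight matrix $\bar A=\E A$. Its expansion and
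the variance parameter of the model are
\[
\phi=\phi(\bar A)\,,\qquad \nu=\max_i\sum_{j,k}s^\kth_{ij}\bigl(1-s^\kth_{ij}\bigr)\,.
\]
\end{definition}

\begin{theorem}[Exact Recovery]
\label{thm:main}
For every $\theta>0$,
\begin{equation}
\Prob{\text{exact recovery fails}}\ \le\ n\exp\Bigl(\nu\,(e^\theta-1-\theta)-\frac{\theta\phi}{4}\Bigr)\,.
\label{eq:tail}
\end{equation}
In particular, suppose that $\phi>0$ and
\begin{equation}
\nu\ \le\ c\,\frac{\phi^2-a\,\phi\log n}{\log n}\,,\qquad\text{where }
(a,c)=\bigl(1,\tfrac1{1000}\bigr)\ \text{ or }\ (a,c)=\bigl(\tfrac83,\tfrac1{64}\bigr)\,.
\label{eq:cond}
\end{equation}
Then program \eqref{eq:sdp} recovers $Y^*$ exactly, in polynomial time, with probability at least
$1-n^{-1/2}$.
\end{theorem}

Theorem 2 of \citet{ke2022} asserts recovery with probability tending to $1$ when $\phi>0$ and
$\nu=O\bigl((\phi^2-\phi\log n)/\log n\bigr)$. The first choice of $(a,c)$ is this statement with an
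explicit constant. The constant cannot be arbitrary, as Section~\ref{sec:examples} shows. The second
choice is exactly the condition $4\nu\le(3\phi^2-8\phi\log n)/(48\log n)$ that ends their proof.

That proof also reports the failure probability $2/n$. This figure comes from bounding the centered
reports by $1$, whereas their size can approach $2$. With the bound $2$, the same argument gives
$2n\exp\bigl(-\phi^2/(32\nu+8\phi/3)\bigr)$. Inequality \eqref{eq:tail} gives half of this: take
$\theta=3\phi/(12\nu+\phi)$ and use $e^\theta-1-\theta\le\theta^2/(2-2\theta/3)$. So the elementary
proof loses nothing quantitatively.

\section{Illustrative Examples}
\label{sec:examples}

In this section, we illustrate the method and the role of the constant. The proofs do not depend
on these examples.

\textbf{Uniform Noise.}
Suppose that each edge of a graph $\Gamma$ is reported once, and that each report disagrees with
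$Y^*$ with probability $\epsilon<1/2$. Choose $e^\theta=(1-\epsilon)/\epsilon$. The deterministic
graph in our proof is then a multiple of $\Gamma$, and \eqref{eq:chain} below bounds the failure
probability by
\[
\sum_{m=2}^n\bigl(4\epsilon(1-\epsilon)\bigr)^{\lambda_m/4}\,,
\]
where $0=\lambda_1\le\dots\le\lambda_n$ are the Laplacian eigenvalues of $\Gamma$.

\textbf{A Large Constant Fails.}
Let two fields of view partition all pairs. Give both clients $r=1/4$, $p=1/2+\delta$ and
$q=1/2-\delta$, where $\delta=\frac12\sqrt{(\log n)/n}$. The $A_{ij}$ with $i<j$ are independent
signs of mean $\delta$. Hence $\phi\sim\delta n/8$ and
$\nu\sim n/4\sim64(\phi^2-\phi\log n)/\log n$.

Fix a set $T$ of $\lfloor\sqrt n\rfloor$ nodes. The sums $\sigma_i=\sum_{j\notin T}A_{ij}$, $i\in T$,
are independent. For fair signs, the event $-2\sqrt n\le\sigma_i<-\sqrt n$ has probability bounded
away from zero. On this event, the likelihood ratio of our signs to fair signs is
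\[
(1-\delta^2)^{(n-|T|)/2}\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^{\sigma_i/2}=n^{-1/8+o(1)}\,.
\]
So with probability tending to $1$ the event occurs for some $i\in T$. Then $\sum_jA_{ij}<0$,
reversing the label of $i$ increases the objective, and exact recovery fails.

\appendix

\section{Overview}

Recovery can fail only if $\lperp(A)\le0$, and a trace exponential of $L_A$ detects this event.
The expected trace does not decrease when one random weight $A_{ij}$ is replaced by a suitable
number $\bar A_{ij}-N_{ij}$. Once every weight has been replaced, nothing random remains and
Theorem~\ref{thm:cheeger} applies.

\section{Proof of Theorem \ref{thm:cheeger}}

\begin{proof}
Fix a unit vector $x\perp\one$. Write $M-N=M^+-B$, where $B=N-M^-$ has nonnegative entries. Since
$(x_i-x_j)^2\le2x_i^2+2x_j^2$ and $\sum_jM^-_{ij}=w^-(\partial\{i\})$,
\[
x^\top L_Bx\ \le\ 2\max_i\sum_jB_{ij}\ \le\ 2\max_i\sum_jN_{ij}-2\min_Sw^-(\partial S)\,.
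\]
It remains to show that $x^\top L_{M^+}x\ge\frac{h^2}{2}\min_id_i$.

Subtract a weighted median from $x$ to get $z=x-m\one$ such that $\{i:z_i>0\}$ and $\{i:z_i<0\}$
each have $d$-weight at most $d(V)/2$. Put $u_i=z_i|z_i|$. Let $S_t=\{i:u_i>t\}$ for $t>0$ and
$S_t=\{i:u_i<t\}$ for $t<0$. Each of these sets satisfies $h\,d(S_t)\le w^+(\partial S_t)$, and
integrating over $t$ gives
\[
h\sum_id_iz_i^2\ \le\ \sum_{i<j}M^+_{ij}|u_i-u_j|\,.
\]
By the arithmetic--geometric mean inequality,
\[
h|u_i-u_j|\ \le\ h|z_i-z_j|\bigl(|z_i|+|z_j|\bigr)\ \le\ (x_i-x_j)^2+\frac{h^2}{2}(z_i^2+z_j^2)\,.
\]
Together these give $h^2\sum_id_iz_i^2\le x^\top L_{M^+}x+\frac{h^2}{2}\sum_id_iz_i^2$. The claim
follows because $\|z\|^2=1+nm^2\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We start with the step that replaces one weight.

\begin{lemma}[Rank-one Replacement]
\label{lem:replace}
Let $H$ be a real symmetric matrix, let $b$ be a unit vector, and put $f(t)=\tr\exp(H+tbb^\top)$.
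Every real random variable $\xi$ with finitely many values satisfies
$\E f(\xi)\le f(\log\E e^\xi)$.
\end{lemma}

\begin{proof}
Adding a multiple of the identity to $H$ multiplies $f$ by a positive constant. So we may assume
that $H_t=H+tbb^\top\succeq0$ on an interval containing the values of $\xi$. By the spectral
theorem, the numbers $\mu_m=b^\top H_t^mb$ are then the moments of a nonnegative random variable.
Two powers of such a variable are nonnegatively correlated, so
$\mu_\alpha\mu_\beta\le\mu_{\alpha+\beta}$. For $m\ge1$, differentiating in $t$ by the product rule
gives
\[
(\tr H_t^m)'=m\mu_{m-1}\,,\qquad
\mu_m'=\sum_{\alpha+\beta=m-1}\mu_\alpha\mu_\beta\ \le\ m\mu_{m-1}\,.
\]
The exponential series may be differentiated term by term, so
\[
f'=\sum_{m\ge0}\frac{\mu_m}{m!}\,,\qquad f''=\sum_{m\ge1}\frac{\mu_m'}{m!}\ \le\ f'\,.
\]
The function $y\mapsto f(\log y)$ has second derivative $(f''-f')/y^2\le0$. Apply Jensen's
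inequality to it with $y=e^\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{A positive gap implies recovery.}
Let $Y$ be feasible. The matrix $Z=\diag(y^*)\,Y\diag(y^*)$ is positive semidefinite with unit
diagonal. Writing $Z=\sum_\ell x^{(\ell)}x^{(\ell)\top}$, we have
\begin{equation}
\langle W,Y^*-Y\rangle=\sum_{i,j}A_{ij}(1-Z_{ij})=\langle L_A,Z\rangle
=\sum_\ell x^{(\ell)\top}L_A\,x^{(\ell)}\,.
\label{eq:gap}
\end{equation}
If $\lperp(A)>0$, this is positive unless every $x^{(\ell)}$ is a multiple of $\one$. In that case
$Z=\one\one^\top$, that is, $Y=Y^*$. Hence recovery can fail only if $\lperp(A)\le0$.

\textbf{Replacing the weights.}
For a weight matrix $M$, let $F(M)=\tr\exp(-\theta L_M/4)-1$. This is the sum of
$e^{-\theta\lambda/4}$ over the $n-1$ eigenvalues $\lambda$ of $L_M$ on $\one^\perp$. It is always
positive, and it is at least $1$ when $\lperp(M)\le0$. With the unit vectors
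$b_{ij}=(e_i-e_j)/\sqrt2$,
\[
-\frac\theta4L_A=\sum_{i<j}\xi_{ij}\,b_{ij}b_{ij}^\top\,,\qquad\text{where the }\
\xi_{ij}=-\frac\theta2A_{ij}\ \text{ are independent}\,.
\]
Define a weight matrix $N$ by $\log\E e^{\xi_{ij}}=-\frac\theta2(\bar A_{ij}-N_{ij})$. Use Markov's
inequality, and then apply Lemma~\ref{lem:replace} to each pair in turn, conditionally on the
remaining pairs. This gives
\begin{equation}
\Prob{\lperp(A)\le0}\ \le\ \E F(A)\ \le\ F(\bar A-N)\ \le\
n\exp\Bigl(-\frac\theta4\lperp(\bar A-N)\Bigr)\,.
\label{eq:chain}
\end{equation}

To bound $N$, let $X^\kth_{ij}=\frac12Y^*_{ij}(\E W^\kth_{ij}-W^\kth_{ij})$ and
$g=e^\theta-1-\theta$. By independence,
$N_{ij}=\frac2\theta\sum_k\log\E\exp(\theta X^\kth_{ij})$. Each $X=X^\kth_{ij}$ has mean zero and
variance $s^\kth_{ij}(1-s^\kth_{ij})$. Also $|X|\le1$, so
$1+\theta X\le e^{\theta X}\le1+\theta X+gX^2$, the upper bound coming from the exponential series.
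Taking expectations and using $\log(1+y)\le y$, we obtain
\[
N_{ij}\ge0\,,\qquad\max_i\sum_jN_{ij}\le\frac{2g\nu}{\theta}\,.
\]
Theorem~\ref{thm:cheeger} now gives $\lperp(\bar A-N)\ge\phi-4g\nu/\theta$. Substituting this in
\eqref{eq:chain} proves \eqref{eq:tail}.

\textbf{Choosing $\theta$.}
Put $\rho=\phi/\log n$ and $\theta=8/\rho$. Condition \eqref{eq:cond} reads
$\nu\le c\rho(\rho-a)\log n$. Since $\phi>0$, some pair is viewed, so $\nu>0$ and $\rho>a$. Both
choices of $(a,c)$ satisfy $8^m/m!\le a^{m-2}/(2c)$ for all $m\ge2$. For the first, the left side
is at most $8^7/7!<500$. For the second, equality holds at $m=2$, and $8/m\le a$ for $m\ge3$.
Therefore
\[
g=\sum_{m\ge2}\frac{8^m}{m!\,\rho^m}\ \le\ \frac1{2c}\sum_{m\ge2}\frac{a^{m-2}}{\rho^m}
=\frac1{2c\rho(\rho-a)}\,.
\]
Thus $g\nu\le\frac12\log n$, while $\theta\phi/4=2\log n$. The right side of \eqref{eq:tail} is
at most $n^{-1/2}$.
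\end{proof}

\textbf{Running Time.}
As in \citet{ke2022}, the running time claim rests on the standard solvability of SDPs: the
ellipsoid method finds a feasible $Y$ within $\varepsilon$ of the optimal value of \eqref{eq:sdp}
in time polynomial in $n$, $K$ and $\log(1/\varepsilon)$ \citep{gls1988}. We check that finite
precision is enough. Suppose that $\gamma=\lperp(A)>0$. The nonzero eigenvalues of the integer
matrix $L_A$ are at most $2nK$ and their product is a positive integer, so $\gamma>(2nK)^{-n}$.
Since $x^\top L_Ax\ge\frac\gamma2(x_i-x_j)^2$ for every $x$, identity \eqref{eq:gap} gives
$\varepsilon\ge\gamma(1-Y_{ij}Y^*_{ij})$. With $\varepsilon=(2nK)^{-n}$, the entrywise sign of $Y$
is therefore $Y^*$.

\end{document}
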